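\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Growing steps in the continuous gradient projection method]
{On the admissible growth of the step size in the continuous gradient
projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast the step size $\lambda$ may grow in the system
\[
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big),\quad t\geq0,
\]
before the trajectories cease to converge. Here $f$ is a convex function with
locally Lipschitz gradient which has a minimizer on the closed convex set $Q$.
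For a monotone $\lambda$ whose primitive $\Gamma(t)=\int_0^t\lambda$ is
unbounded, we prove that all the trajectories of all finite dimensional
problems converge if and only if, for some constant $C$,
\[
\Gamma(t)\leq Ce^{t-s}\,\Gamma(s)\quad\forall\, t\geq s\geq1.
\]
When this condition fails, there is a counterexample in $\R^4$. In particular
$\lambda(t)=e^{\alpha t}$, $\alpha>0$, is admissible exactly for
$\alpha\leq1$; for $\alpha>1$, convergence already fails for a $C^\infty$
function on a rectangle. In infinite dimension the condition is not
sufficient. There, weak convergence holds if $\lambda-\Gamma$ is bounded above,
but a monotone step comparable to $e^{t/2}$ can produce an unbounded
trajectory.
\end{abstract}
\maketitle

\section{Introduction and statement of the results}

Let $\mathcal H$ be a real Hilbert space. By a \emph{problem} in $\mathcal H$
we mean a pair $(f,Q)$, where $Q\subset\mathcal H$ is closed and convex,
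$f:\mathcal H\to\R$ is convex and differentiable with locally Lipschitz
gradient, and $S:=\arg\min_Qf$ is non-empty. A \emph{step} is a locally
absolutely continuous function $\lambda:[0,+\infty[\,\to\,]0,+\infty[$ such
that
\[
\Gamma(t):=\int_0^t\lambda(s)\,ds\to+\infty\quad\text{as }t\to+\infty .
\]
Denoting by $P_Q$ the projection onto $Q$, we study the system
\begin{equation}
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big),\qquad x(0)=x_0\in Q.
\tag{CGP}
\end{equation}
It has a unique solution $x\in C^1([0,+\infty[,\mathcal H)$, and this solution
remains in $Q$ \cite[Theorem 1.1]{May}. We call it a \emph{trajectory}.

For constant steps, the weak convergence of the trajectories to a point of $S$
goes back to Antipin \cite{Ant} and Bolte \cite{Bo}; see \cite{AA,GDB} for
proximal versions of the system. In contrast with the discrete algorithm, the
constant may be arbitrarily large. May \cite[Theorem 1.1]{May} obtained weak
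convergence for variable steps with $\lambda'\in L^1(0,+\infty)$. All these
steps are bounded. Since no constant is too large, it is natural to ask:
\emph{how fast may $\lambda(t)$ tend to infinity?}

If $Q=\mathcal H$, the step only reparametrizes the gradient flow, and there is
no restriction. If $Q$ is bounded, the formal limit $\lambda=+\infty$ is a
continuous Frank--Wolfe method, and Bolte, Combettes and Pauwels \cite{BCP}
have shown that the iterates of the discrete Frank--Wolfe algorithm need not
converge. We know of no earlier work that locates the transition between these
two behaviors. Our first theorem shows that in a general Hilbert space it
occurs when $\lambda$ is of the order of $\Gamma$.

\begin{theorem}\label{Th1}
Let $\lambda$ be a step.
\begin{enumerate}
\item If there is a constant $C$ such that
\begin{equation}\label{A}
\lambda(t)\leq C+\int_0^t\lambda(s)\,ds\quad\forall t\geq0,
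\end{equation}
then every trajectory of every problem converges weakly to a point of $S$.
\item If $\lambda$ is nondecreasing and
$\limsup_{t\to+\infty}\lambda(t)/\Gamma(t)>100$, then some problem in $\ell^2$
has an unbounded trajectory.
\end{enumerate}
\end{theorem}

Condition \eqref{A} covers all bounded steps, and also $\lambda(t)=e^t$. In
finite dimension much more is true: a step satisfying \eqref{A} may be
multiplied by any factor lying between two positive constants, however this
factor oscillates.

\begin{theorem}\label{Th2}
Let $\lambda$ be a step. Assume that there are a continuous function $\mu>0$
and constants $C,M$ such that
\begin{equation}\label{B}
\mu(t)\leq\lambda(t)\leq M\mu(t)\quad\text{and}\quad
\mu(t)\leq C+\int_0^t\mu(s)\,ds\quad\forall t\geq0.
\end{equation}
Then, for every $n$, every trajectory of every problem in $\R^n$ converges to a
point of $S$.
\end{theorem}

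Our main result says that, among monotone steps, Theorem \ref{Th2} reaches all
those for which its conclusion is true. They are described by the growth
condition
\begin{equation}
\exists\,C>0:\qquad\Gamma(t)\leq Ce^{t-s}\,\Gamma(s)\quad\forall\,t\geq s\geq1.
\tag{G}
\end{equation}

\begin{theorem}\label{Th3}
Let $\lambda$ be a monotone step.
\begin{enumerate}
\item If {\rm(G)} holds, then, for every $n$, every trajectory of every problem
in $\R^n$ converges to a point of $S$.
\item If {\rm(G)} fails, there is a problem in $\R^4$ with
$Q=[-1,1]\times[0,1]^3$ and $S=[-1,1]\times\{0\}$, and a trajectory whose set
of cluster points is the whole segment $S$.
\item If $e^{-t}\lambda(t)$ is not bounded by a polynomial, there is such an
example in $\R^2$, with $Q=[-1,1]\times[0,1]$ and $f$ of class $C^\infty$.
\end{enumerate}
In particular, for each $n\geq4$, condition {\rm(G)} is necessary and
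sufficient for the convergence of all the trajectories of all problems in
$\R^n$.
\end{theorem}

For the usual scale of growth rates, the threshold is therefore the same in all
Hilbert spaces of dimension at least four.

\begin{corollary}\label{Co1}
Let $\lambda(t)=K(1+t)^\beta e^{\alpha t}$ with $K,\alpha>0$ and $\beta\in\R$,
and let $4\leq\dim\mathcal H\leq+\infty$. All the trajectories of all problems
in $\mathcal H$ converge weakly if and only if $\alpha<1$, or $\alpha=1$ and
$\beta\leq0$. If $\alpha>1$, there is a $C^\infty$ counterexample in the plane.
\end{corollary}

\begin{remark}
Theorem \ref{Th2} and Theorem \ref{Th3}(1) are false in $\ell^2$. Let $\lambda$
be continuous, equal to $e^{10j}$ on $[20j,20j+20-10^{-3}]$ for $j=0,1,\dots$,
and affine on the remaining intervals. This nondecreasing step lies between two
multiples of $e^{t/2}$, so it satisfies \eqref{B} and {\rm(G)}. However
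\[
\Gamma(20j)\leq(20e^{-10}+10^{-3})\sum_{i=1}^je^{10i}\leq\lambda(20j)/500,
\]
so Theorem \ref{Th1}(2) applies.
\end{remark}

\begin{remark}
In dimensions two and three, we do not decide the case of the monotone steps
which violate {\rm(G)} but exceed $e^t$ by at most a polynomial factor, such as
$(1+t)e^t$. The constant $100$ in Theorem \ref{Th1} has not been optimized.
\end{remark}

Section 2 contains the basic differential inequality and the proof of Theorem
\ref{Th1}. In Section 3 we prove Theorem \ref{Th2}; an inequality on nested
convex sets takes the place of the Lyapunov function used for Theorem
\ref{Th1}. Section 4 deduces the sufficiency of (G). In Section 5 we construct
the oscillating trajectories and prove Corollary \ref{Co1}.

\section{Weak convergence and unbounded trajectories of (CGP) in Hilbert
spaces}

From now on we normalize $\min_Qf=0$, and we write $E(t)=f(x(t))$ and
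$[r]^\pm=\max(\pm r,0)$.

\begin{lemma}\label{Le1}
For all $z\in Q$ and $\theta\in[0,1]$, a trajectory satisfies at every time
\begin{equation}\label{basic}
\|x'\|^2+\lambda E'+\theta\langle x',x-z\rangle
+\theta\lambda\,\big(E-f(z)\big)\leq0 .
\end{equation}
In particular, taking $\theta=0$, the function $E$ is nonincreasing.
\end{lemma}

\begin{proof}
Since $x+x'$ is the projection of $x-\lambda\nabla f(x)$, we have
$\langle x'+\lambda\nabla f(x),x'+x-w\rangle\leq0$ for all $w\in Q$. Take
$w=x+\theta(z-x)$ and use $\langle\nabla f(x),x-z\rangle\geq f(x)-f(z)$.
\end{proof}

The cases $\theta=0$ and $\theta=1$ are those used in \cite{May}. For all our
examples we fix a convex function $\phi\in C^\infty(\R)$ such that
\begin{equation}\label{phi}
\phi=0\ \text{ on }]-\infty,0],\qquad\phi'=1\ \text{ on }[1,+\infty[ .
\end{equation}
Thus $\phi\geq0$ and $0\leq\phi'\leq1$.

\begin{proof}[Proof of Theorem \ref{Th1}]
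(1) For $z\in S$, let $W_z=\frac12\|x-z\|^2+(C+\Gamma)E$. By \eqref{A}, the
inequality $E'\leq0$ and \eqref{basic} with $\theta=1$,
\[
W_z'\leq\langle x',x-z\rangle+\lambda E'+\lambda E\leq0 .
\]
Hence $W_z$ converges, $x$ is bounded and $E(t)\to0$. By weak lower
semicontinuity, all weak cluster points of $x$ lie in $S$. We conclude with the
variant of Opial's argument that was used for Nesterov's method in
\cite{JR,BFN}. If $z_1,z_2$ are weak cluster points, then $W_{z_1}-W_{z_2}$
converges, hence so does $\langle x(t),z_1-z_2\rangle$. The limit equals both
$\langle z_1,z_1-z_2\rangle$ and $\langle z_2,z_1-z_2\rangle$, so $z_1=z_2$.

(2) For $k\geq1$ let $R_k=6\cdot2^k$. Choose times $s_k\geq1$ with
$\lambda(s_k)\geq100\,\Gamma(s_k)$ and $s_{k+1}\geq s_k+1$, so sparse that the
numbers $\eps_k:=R_k/(2\Gamma(s_k))$ satisfy $\eps_{k+1}\leq\eps_k/600$. Let
$Q$ be the cone of nonnegative sequences in $\ell^2$, and let
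\[
f(x)=\sum_{k\geq1}\eps_k\,\phi\Big(x_k-\frac{x_{k+1}}{24}\Big).
\]
This function is convex, has a Lipschitz gradient and attains its minimum at
$0$. Consider the trajectory starting from $(R_1,0,0,\dots)$, and put
$\chi_k=\phi'(x_k-x_{k+1}/24)$. The system reads
$x_k'=\max(-x_k,-\lambda\,\partial_kf(x))$, which gives
\begin{equation}\label{three}
x_k'\geq-\lambda\eps_k,\qquad x_k'\geq-x_k,\qquad
x_{k+1}'\geq\lambda\Big(\frac{\eps_k\chi_k}{24}-\eps_{k+1}\Big).
\end{equation}

We show by induction that $x_k\geq R_k$ at some time not later than $s_k$. This
is true for $k=1$. If it is true for $k$, the first inequality of \eqref{three}
gives $x_k(s_k)\geq R_k/2$, and the second gives $x_k\geq R_k/6$ on
$[s_k,s_k+1]$. Suppose that $x_{k+1}<R_{k+1}=2R_k$ on this whole interval. Then
$x_k-x_{k+1}/24\geq R_k/12\geq1$ there, so $\chi_k=1$, and the third inequality
yields
\[
x_{k+1}(s_k+1)\geq\lambda(s_k)\,\eps_k/25\geq2R_k .
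\]
This contradiction completes the induction, and the trajectory is unbounded.
\end{proof}

\section{Convergence of the system (CGP) in finite dimension}

In this section we prove Theorem \ref{Th2}. We need a geometric lemma. The idea
of averaging over directions comes from the mean width proof of the
rectifiability of self-contracted curves, due to Manselli and Pucci \cite{MP}
and to Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL}. Our points
are not assumed to be self-contracted, and we average successively in affine
subspaces of increasing dimension.

\begin{lemma}\label{Le2}
For every $n$ there is $q>0$ with the following property. Let
$K_1\supset\dots\supset K_{N+1}$ be non-empty closed convex subsets of $\R^n$,
and let $y_k\in K_k$ for $1\leq k\leq N$. Then, for $0<\eps\leq\frac12$,
\[
\sum_{k=1}^N\dist(y_k,K_{k+1})\leq\eps\sum_{k=1}^{N-1}\|y_{k+1}-y_k\|
+\eps^{-q}\max_{k\leq N}\dist(y_k,K_{N+1}).
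\]
\end{lemma}

\begin{proof}
Let $h_k=\dist(y_k,K_{k+1})$. Choose $g_k$ with $\|g_k\|\leq1$ such that
$\langle g_k,y_k-z\rangle\geq h_k$ for all $z\in K_{k+1}$. For an interval $J$
of indices, put $K^J=K_{1+\max J}$ and
\begin{gather*}
H_J=\sum_{k\in J}h_k,\qquad L_J=\sum_{k,k+1\in J}\|y_{k+1}-y_k\|,\qquad
U_J=\conv\{g_k:k\in J\},\\
d_J=\max_{k\in J,\ u\in U_J}\ \inf_{z\in K^J}\langle u,y_k-z\rangle .
\end{gather*}
The maximum is attained, by upper semicontinuity. The number $d_J$ is
nondecreasing in $J$ for inclusion, and
$\max_{k\in J}h_k\leq d_J\leq\max_{k\in J}\dist(y_k,K^J)$.

We start with an observation. Let $J_1<\dots<J_r$ be disjoint subintervals of an
interval $I$. Suppose that $k_i\in J_i$ and $u_i\in U_I$ satisfy
$\langle u_i,y_{k_i}-z\rangle\geq c_i$ for all $z\in K^{J_i}$, and that all the
$u_i$ lie in one closed ball of radius $\eta$. Then
\begin{equation}\label{chain}
c_1+\dots+c_r\leq d_I+2\eta L_I .
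\end{equation}
Indeed $y_{k_{i+1}}\in K^{J_i}$, so for every $z\in K^I$
\[
\langle u_r,y_{k_1}-z\rangle
=\sum_{i<r}\langle u_r,y_{k_i}-y_{k_{i+1}}\rangle+\langle u_r,y_{k_r}-z\rangle
\geq\sum_{i\leq r}c_i-2\eta L_I .
\]

Call $I$ \emph{$(j,\eta)$-flat} if $U_I$ lies within distance $\eta$ of an
affine subspace of dimension $j$. For $j=0,\dots,n$ we shall find
$\eta_j\in\,]0,1[$ and $C_j\geq1$, such that $1/\eta_j$ and $C_j$ are
polynomials in $1/\eps$ depending only on $j$, and
\begin{equation}\label{ind}
H_I\leq(2j+1)\eps L_I+C_jd_I\quad\text{for every $(j,\eta_j)$-flat }I.
\end{equation}
Every interval is $(n,\eta_n)$-flat, so the lemma will follow on replacing
$\eps$ by $\eps/(2n+1)$. For $j=0$ take $\eta_0=\eps/2$ and $C_0=1$, and apply
\eqref{chain} to the singletons of $I$.

Assume \eqref{ind} for $j-1$, and set
\[
\eta=\eta_{j-1},\quad C=C_{j-1}+1,\quad\zeta=\frac{\eps}{4C},\quad
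\gamma=\frac1{j!}\Big(\frac{\zeta\eta}4\Big)^j,\quad
\eta_j=\gamma\zeta\leq\frac\eta2 .
\]
Let $U_I$ lie within $\eta_j$ of an affine subspace $V$ of dimension $j$, and
let $\pi$ be the orthogonal projection onto $V$. Cut $I$ into blocks from left
to right, ending each block at the first index whose inclusion makes it not
$(j-1,\eta)$-flat. Only the last block can be $(j-1,\eta)$-flat. A block $J$
without its last index is empty or $(j-1,\eta)$-flat, hence
\begin{equation}\label{block}
H_J\leq(2j-1)\eps L_J+Cd_J .
\end{equation}
Let $\mathcal F$ be the family of the blocks which are not $(j-1,\eta)$-flat
and satisfy $d_J\geq4\zeta L_J$. For the other blocks,
\begin{equation}\label{out}
\sum_{J\notin\mathcal F}d_J\leq4\zeta L_I+d_I .
\end{equation}

Let $J\in\mathcal F$, let $(k_J,u_J)$ realize $d_J$, and put
$W_J=(1-\zeta)u_J+\zeta U_J\subset U_J$. For $k\in J$ and $z\in K^J$ we have
$\langle g_k,y_{k_J}-z\rangle\geq-L_J$. As $\zeta\leq\frac14$, it follows that
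\begin{equation}\label{W}
\langle u,y_{k_J}-z\rangle\geq(1-\zeta)d_J-\zeta L_J\geq d_J/2
\quad\forall u\in W_J,\ z\in K^J .
\end{equation}
Since $\eta_j\leq\eta/2$, the convex set $\pi U_J$ does not lie within $\eta/2$
of any affine subspace of dimension $j-1$. So we can pick $j+1$ of its points
successively, each at distance more than $\eta/2$ from the affine hull of the
previous ones. Its volume in $V$ is thus at least $(\eta/2)^j/j!$, and that of
$\pi W_J$ is at least $2^j\gamma$.

All the sets $\pi W_J$ lie in the projection of the unit ball, whose volume is
at most $2^j$. Integrating $\sum_{J\in\mathcal F}d_J\mathbf 1_{\pi W_J}$, we
find $\xi\in V$ such that
\[
\sum_{J\in\mathcal F,\ \xi\in\pi W_J}d_J\geq\gamma\sum_{J\in\mathcal F}d_J .
\]
For each block in the left-hand sum, $W_J$ contains a point within $\eta_j$ of
$\xi$. By \eqref{W} and \eqref{chain},
\[
\sum_{J\in\mathcal F}d_J\leq\frac2\gamma\,(d_I+2\eta_jL_I)
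=\frac2\gamma\,d_I+4\zeta L_I .
\]
Together with \eqref{block} and \eqref{out}, this gives \eqref{ind} with
$C_j=C(1+2/\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
If $x_0\in S$ the trajectory is constant, so we assume that $x_0\notin S$. The
letters $c_1,c_2,\dots$ denote constants that depend only on $n$ and $M$.

\smallskip\noindent\underline{Step 1: a change of time.}
Let $\Lambda(t)=C+\int_0^t\mu$. The map $t\mapsto\tau=\ln\Lambda(t)$ is a $C^1$
diffeomorphism onto an interval $[\tau_0,+\infty[$, and its derivative
$\theta=\mu/\Lambda$ lies in $]0,1]$. Put
\[
y(\tau)=x(t),\qquad m(\tau)=\frac{\lambda(t)}{\mu(t)}\in[1,M],\qquad
A(\tau)=e^\tau f(y(\tau)).
\]
Then $x'=\theta y'$ and $\lambda=m\theta e^\tau$. Using \eqref{basic} with this
$\theta$ and dividing by $\theta^2$, we get
\[
\|y'\|^2+\langle y',y-z\rangle+mA'\leq me^\tau f(z)\quad\forall z\in Q .
\]
Consequently, for $z\in Q$ and $\tau\geq\sigma\geq\tau_0$,
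\begin{align}
A'(\tau)&\leq e^\tau f(z)+\tfrac14\|y(\tau)-z\|^2,\label{up}\\
\|y(\tau)-z\|^2&\leq\|y(\sigma)-z\|^2+2M\int_\sigma^\tau[A']^-
+2Me^\tau f(z).\label{fej}
\end{align}
We are going to prove that $A$ has bounded variation. Fix $T>\tau_0$ and
consider the positive numbers
\[
B=A(\tau_0)+\int_{\tau_0}^T[A']^+,\qquad D=\max_{[\tau_0,T]}\dist(y,S).
\]
We have $0\leq A\leq B$ on $[\tau_0,T]$ and $\int_{\tau_0}^T[A']^-\leq B$.

\smallskip\noindent\underline{Step 2: the main estimate.}
We claim that
\begin{equation}\label{key}
B\leq2A(\tau_0)+c_1D^2 .
\end{equation}
Let $\kappa=D/\sqrt B$; we may assume that $\kappa\leq1$. For $\delta>0$ let
\[
I_\delta=\{\tau\in[\tau_0,T]:A'(\tau)>2\delta^2B\}.
\]
By \eqref{up} with $z\in S$ we have $A'\leq D^2/4\leq B/4$ on $[\tau_0,T]$, so
$I_\delta$ is empty for $\delta\geq\frac12$.

Let $\delta<\frac12$ be such that $I_\delta\neq\emptyset$, and put
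$\Delta=2\ln(1/\delta)$. Take a maximal family $\sigma_1<\dots<\sigma_N$ of
points of $I_\delta$ with gaps at least $\Delta$. The measure of $I_\delta$
satisfies $|I_\delta|\leq2\Delta N$. Set $\sigma_{N+1}=\sigma_N+\Delta$ and
$\sigma_{N+2}=\sigma_N+2\Delta$, and introduce the nested closed convex sets
\[
K_k=\{z\in Q:f(z)\leq Be^{-\sigma_k}\}\supset S,\qquad1\leq k\leq N+2 .
\]
For $k\leq N$, the point $y_k:=y(\sigma_k)$ belongs to $K_k$. Let $z_k$ be its
projection onto $K_{k+2}$, and let
\[
h_k=\|y_k-z_k\|,\qquad H=\sum_{k\leq N}h_k,\qquad
L=\sum_{k<N}\|y_{k+1}-y_k\| .
\]
We have $e^{\sigma_k}f(z_k)\leq e^{\sigma_{k+1}}f(z_k)\leq\delta^2B$. Hence
\eqref{up} at the time $\sigma_k\in I_\delta$ gives
\begin{equation}\label{low}
h_k\geq2\delta\sqrt B .
\end{equation}
For $k<N$ put $\omega_k=\int_{\sigma_k}^{\sigma_{k+1}}[A']^-$. By \eqref{fej}
and \eqref{low},
\[
\|y_{k+1}-z_k\|^2\leq(1+M/2)\,h_k^2+2M\omega_k ,
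\]
so $\|y_{k+1}-y_k\|\leq c_2(h_k+\sqrt{\omega_k})$ with $c_2\geq1$. Since
$\sum\omega_k\leq B$, we obtain
\[
L\leq c_2\big(H+\sqrt{NB}\big).
\]
On the other hand, Lemma \ref{Le2}, applied separately to the odd and to the
even indices, gives
\[
H\leq2\eps L+2\eps^{-q}D .
\]
For $\eps\leq\eps_0:=1/(4c_2)$, the last two inequalities imply
$H\leq4c_2\eps\sqrt{NB}+4\eps^{-q}D$. In view of \eqref{low}, this yields
$N\delta\leq2c_2\eps\sqrt N+2\eps^{-q}\kappa$, and therefore
\[
N\leq c_3\,\delta^{-2}\big(\eps^2+\eps^{-q}\kappa\delta\big).
\]
We choose $\eps=\eps_0(\kappa\delta)^{1/(q+2)}$ and put $b=2/(q+2)$. Then
\[
|I_\delta|\leq c_4\,\kappa^b\,\delta^{b-2}\ln(1/\delta).
\]
As $b>0$, integration over the levels of $A'$ gives
\[
B-A(\tau_0)=\int_0^{1/2}|I_\delta|\,4B\delta\,d\delta\leq c_5\,\kappa^bB .
\]
If $c_5\kappa^b\leq\frac12$, then $B\leq2A(\tau_0)$. Otherwise
$B=D^2/\kappa^2\leq(2c_5)^{2/b}D^2$. This proves \eqref{key}.

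\smallskip\noindent\underline{Step 3: the trajectory is bounded.}
Fix $z\in S$ and let $Q_0=\{w\in Q:f(w)\leq f(x_0)\}$. We first check that for
every $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{rec}
\dist(w,S)\leq\eta\|w-z\|+C_\eta\quad\forall w\in Q_0 .
\end{equation}
Otherwise there are points $w_j=z+\rho_je_j\in Q_0$ with $\|e_j\|=1$,
$e_j\to e$, $\rho_j\to+\infty$ and $\dist(w_j,S)>\eta\rho_j$. For fixed
$r\geq0$ and large $j$, convexity gives $z+re_j\in Q$ and
$f(z+re_j)\leq rf(x_0)/\rho_j$. Hence $z+re\in S$ for all $r\geq0$. But then
$\dist(w_j,S)\leq\rho_j\|e_j-e\|=o(\rho_j)$, a contradiction.

Let $R=\max_{[\tau_0,T]}\|y-z\|$. The trajectory lies in $Q_0$, so
\eqref{fej}, \eqref{key} and \eqref{rec} give
\[
R^2\leq\|x_0-z\|^2+4MA(\tau_0)+2Mc_1(\eta R+C_\eta)^2 .
\]
For $\eta$ small enough, this bounds $R$ independently of $T$. Thus $D$ and $B$
are also bounded independently of $T$.

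\smallskip\noindent\underline{Step 4: conclusion.}
We now know that $y$ and $A$ are bounded and that $[A']^-$ is integrable on
$[\tau_0,+\infty[$. In particular $f(y(\tau))\to0$, so $y$ has a cluster point
$z\in S$. Apply \eqref{fej} to this point, and let $\sigma\to+\infty$ along a
sequence for which $y(\sigma)\to z$. We obtain $y(\tau)\to z$.
\end{proof}

\section{Convergence of the system (CGP) under the hypothesis (G)}

\begin{proof}[Proof of Theorem \ref{Th3}(1)]
By Theorem \ref{Th2}, it suffices to verify \eqref{B}. If $\lambda$ is
nonincreasing, we take $\mu=\lambda$. Let $\lambda$ be nondecreasing. By (G),
there is $C_1\geq1$ such that
\begin{equation}\label{G1}
\lambda(t)\leq\Gamma(t+1)\leq C_1e^{t-s}\big(1+\Gamma(s)\big)
\quad\forall\,t\geq s\geq0 .
\end{equation}
Let $\Lambda$ be the solution of
\[
\Lambda'=\min(\lambda,\Lambda),\qquad\Lambda(0)=1,
\]
and let $\mu=\Lambda'$. Then $0<\mu\leq\lambda$ and
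$\mu(t)\leq\Lambda(t)=1+\int_0^t\mu$. It remains to bound
$m:=\lambda/\mu=\max(1,\lambda/\Lambda)$.

Let $m^*=m(t)$ be the maximum of $m$ on an interval $[0,T]$, and assume that
$m^*>1$. Let $s\geq0$ be the smallest time such that $\lambda>\Lambda$ on
$]s,t]$. Then $\Lambda(t)=e^{t-s}\Lambda(s)$, and \eqref{G1} gives
\[
m^*\leq C_1\,\frac{1+\Gamma(s)}{\Lambda(s)} .
\]
If $s=0$, then $m^*\leq C_1$. If $s>0$, then $\lambda(s)=\Lambda(s)$, and
monotonicity gives $m(\sigma)\leq\Lambda(s)/\Lambda(\sigma)$ for
$\sigma\leq s$. Since also $m(\sigma)\leq m^*$, we get
\[
\Gamma(s)=\int_0^sm\Lambda'
\leq\sqrt{m^*\Lambda(s)}\int_0^s\frac{\Lambda'}{\sqrt\Lambda}
\leq2\sqrt{m^*}\,\Lambda(s),
\]
whence $m^*\leq3C_1\sqrt{m^*}$. In all cases $m^*\leq9C_1^2$.
\end{proof}

\section{Oscillating trajectories of (CGP) when the hypothesis (G) fails}

Our objective functions have level sets which lean alternately to the left and
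to the right above a segment of minimizers. This picture is due to Bolte,
Combettes and Pauwels \cite[Section 3.3]{BCP}. For the Frank--Wolfe algorithm,
the sign of the inclination determines the vertex toward which one moves. For
(CGP), the horizontal derivative of $f$ must also be of size at least
$1/\lambda(t)$. We therefore need a function whose values decay essentially no
faster than $e^{-t}$, whatever the step. The function $\Phi(v)=v$ on $[0,1]$
has this property. To obtain a Lipschitz gradient in Theorem \ref{Th3}(2), we
need one whose gradient moreover vanishes at the minimizer. We construct it by
letting three coordinates decay in turn.

\begin{lemma}\label{Le3}
There are a convex $C^1$ function $\Phi$ on $\R^d$, $d=3$, and a point
$v^0\in\,]0,1]^d$ with the following properties.
\begin{enumerate}
\item[i)] $\Phi(0)=0$, $\Phi>0$ on $[0,1]^d\setminus\{0\}$, $\Phi(v^0)\leq1$,
$\partial_i\Phi\geq0$ for all $i$, and $\|\nabla\Phi\|\leq1$.
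\item[ii)] For every continuous $\nu\geq0$, the solution of
\begin{equation}\label{vs}
v_i'=-\min\big(v_i,\ \nu(t)\,\partial_i\Phi(v)\big),\quad1\leq i\leq d,
\qquad v(0)=v^0,
\end{equation}
satisfies $\Phi(v(t))\geq\frac14e^{s-t}\Phi(v(s))$ for all $t\geq s\geq0$.
\item[iii)] $\nabla\Phi$ is $1$-Lipschitz and $\|\nabla\Phi\|^2\leq2\Phi$ on
$\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\geq1$, $r\geq0$ and $i\in\{1,2,3\}$, set
\begin{gather*}
r_k=e^{-5k^2},\qquad b_k=e^{3k^2},\qquad l_k(r)=b_k(r+e^{-k}r_{k+1}),\\
a_i(r)=\inf\{l_k(r):k\equiv i\bmod3\}.
\end{gather*}
If $r\geq r_{k+1}$, then $l_k(r)\leq2b_kr\leq l_{k+3}(r)$. If $r\leq r_{k+3}$,
then
\[
l_{k+3}(r)\leq2e^{-2(k+3)^2}\leq e^{-2k^2-11k-5}=l_k(0)\leq l_k(r).
\]
Therefore
\begin{equation}\label{aff}
a_i=l_k\ \text{ on }[r_{k+1},r_k]\quad\text{whenever }k\equiv i\bmod3 .
\end{equation}
Each $a_i$ is a concave increasing bijection of $[0,+\infty[$ whose right
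derivative $a_i'$ is at least $1$. By \eqref{aff} and concavity,
\begin{equation}\label{slope}
a_i'(r)\geq b_{k-3}\quad\text{for all $i$, if $k\geq4$ and }0<r\leq r_k .
\end{equation}

The function $\Psi(v)=\max_ia_i^{-1}([v_i]^+)$ is convex, nonnegative and
$1$-Lipschitz. Let $\Phi$ be its Moreau envelope:
\begin{equation}\label{env}
\begin{split}
\Phi(v)&=\min_{\xi\in\R^3}\Big\{\Psi(\xi)+\frac12\|v-\xi\|^2\Big\}\\
&=\min_{r\geq0}\Big\{r+\frac12\sum_i\big([v_i-a_i(r)]^+\big)^2\Big\}.
\end{split}
\end{equation}
We recall from \cite{Mo} that $\Phi$ is convex, that the first minimum is
attained at a unique point $\hat v$, and that
$\nabla\Phi(v)=v-\hat v\in\partial\Psi(\hat v)$ is a $1$-Lipschitz function of
$v$. Hence the second minimum is attained exactly at $r(v):=\Psi(\hat v)$,
which is continuous in $v$, and
\[
p_i:=\partial_i\Phi(v)=[v_i-a_i(r(v))]^+,\qquad
\Phi(v)=r(v)+\tfrac12\|p\|^2 .
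\]
We take $v^0_i=a_i(r_{50})$. Properties i) and iii) follow at once.

Let $v\in\,]0,1]^3$. The convex function of $r$ in \eqref{env} has right
derivative $1-\sum_i[v_i-a_i(r)]^+a_i'(r)$, which tends to $-\infty$ as
$r\to0$. So $r(v)$ is positive, and it is the smallest $r>0$ such that
\begin{equation}\label{opt}
\sum_i[v_i-a_i(r)]^+\,a_i'(r)\leq1 .
\end{equation}
In particular $r(v)$ is nondecreasing in each $v_i$, and $r(v^0)\leq r_{50}$.

Now let $v$ solve \eqref{vs}. Each $v_i$ is nonincreasing, and
$v_i(t)\geq e^{s-t}v_i(s)>0$ for $t\geq s$. Thus $r(t):=r(v(t))$ is continuous,
positive and nonincreasing. The function $v_i-a_i(r)$ is nonnegative at $t=0$.
On any interval where it is negative, $v_i$ is constant, so that $v_i-a_i(r)$
is nondecreasing. Hence it never becomes negative, and $v_i=a_i(r)+p_i$ at all
times.

Consider a time at which $r\in[r_{k+1},r_k]$ with $k\geq50$. By \eqref{slope}
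and \eqref{opt}, all the $p_i$ are at most $1/b_{k-3}$. Moreover
$b_{k-3}^{-2}\leq e^{-k}r_{k+1}$, because $k^2-47k+49\geq0$. Using
\eqref{aff}, we deduce that
\[
r\leq\Phi(v)\leq2r,\qquad
b_kr\leq v_i\leq(1+2e^{-k})\,b_kr\quad\text{for }i\equiv k\bmod3 .
\]
So if $s\leq t$ and both $r(s)$ and $r(t)$ lie in $[r_{k+1},r_k]$, then
\[
r(t)\geq(1+2e^{-k})^{-1}e^{s-t}\,r(s).
\]
An arbitrary interval $[s,t]$ splits into finitely many such intervals, with
distinct values of $k$. Since $\prod_{k\geq50}(1+2e^{-k})\leq2$, we get
$r(t)\geq\frac12e^{s-t}r(s)$, which implies ii).
\end{proof}

The next lemma provides the times at which the step is too large. Put
\[
\rho(s,t)=\frac{\lambda(t)\,e^{s-t}}{\Gamma(s)} .
\]

\begin{lemma}\label{Le4}
Let $\lambda$ be a nondecreasing step, let $s_0\geq1$ and let $\eta>0$.
\begin{enumerate}
\item[i)] If {\rm(G)} fails, then $\rho$ is unbounded on $\{t\geq s\geq s_0\}$.
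\item[ii)] If $e^{-t}\lambda(t)$ is not bounded by a polynomial, then $\rho$ is
unbounded on $\{s\geq s_0,\ 0\leq t-s\leq\eta\ln\Gamma(s)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(t)=e^{-t}\Gamma(t)$. If $\rho\leq C$ on one of these sets, then
integration in $t$ gives $\psi(t)\leq(1+C)\psi(s)$ on the same set. In the
first case (G) follows, since $\psi$ is continuous and positive on $[1,s_0]$.

In the second case, the inequality holds in particular when $\psi(s)\geq1$ and
$s_0\leq s\leq t\leq(1+\eta)s$. Put $\bar\psi=\max(\psi,1)$. Applying the
inequality from the first time in $[s,t]$ at which $\psi\geq1$, if there is
one, we obtain $\bar\psi(t)\leq(1+C)\bar\psi(s)$ whenever
$s_0\leq s\leq t\leq(1+\eta)s$. By iteration, $\psi$ is bounded by a
polynomial. So is $e^{-t}\lambda(t)$, because $\lambda(t)\leq\Gamma(t+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}(2) and (3)]
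A nonincreasing step is bounded and satisfies (G), since then
$\Gamma(t)\leq(t/s)\Gamma(s)$ for $t\geq s$. Hence $\lambda$ is nondecreasing
in both cases. In case (2), let $d=3$ and take $\Phi,v^0$ from Lemma \ref{Le3}.
In case (3), let $d=1$, $\Phi(v)=v$ and $v^0=1$; properties i) and ii) of Lemma
\ref{Le3} still hold.

\smallskip\noindent\underline{Step 1: the objective function.}
Let $\delta_0=\Phi(v^0)$ and $\eps_0=1$. For $k\geq1$ we choose inductively
times $t_k\geq s_k\geq k$ such that the numbers
\[
\eps_k=\frac{\delta_{k-1}}{4\Gamma(s_k)},\qquad
\delta_k=\frac{e^{-k}}{32}\,e^{s_k-t_k}\,\delta_{k-1}
\]
satisfy
\begin{equation}\label{par}
\eps_k\leq\eps_{k-1}/2,\qquad\lambda(t_k)\,\eps_k\delta_k\geq4 .
\end{equation}
This is possible by Lemma \ref{Le4}: the first condition holds as soon as $s_k$
is large, and
\[
\lambda(t_k)\,\eps_k\delta_k=\frac{e^{-k}\delta_{k-1}^2}{128}\,\rho(s_k,t_k).
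\]
In case (3) we use Lemma \ref{Le4} ii) with $\eta=1/(2k)$. Then
$\delta_k^k\geq(e^{-k}\delta_{k-1}/32)^k\,\Gamma(s_k)^{-1/2}$, so for $s_k$
large we have in addition $\eps_k\leq\delta_k^k$.

With $\phi$ as in \eqref{phi}, define on $\R\times\R^d$
\[
f(u,v)=\sum_{k\geq1}\eps_k\delta_k\,
\phi\Big(\frac{\Phi(v)}{\delta_k}-2-(-1)^ku\Big),
\qquad Q=[-1,1]\times[0,1]^d .
\]
The $k$-th term is convex and vanishes at the origin. Its gradient is
$\eps_k\chi_kn_k$, where $n_k=(-(-1)^k\delta_k,\nabla\Phi(v))$ and
$\chi_k\in[0,1]$ is the corresponding value of $\phi'$. So $f$ is convex and of
class $C^1$.

In case (2), this gradient is locally Lipschitz, and its derivative is bounded
almost everywhere by $\eps_k(1+\phi''\,\|n_k\|^2/\delta_k)$. Where
$\phi''\neq0$ we have $\Phi(v)\leq(3+|u|)\delta_k$, hence
$\|n_k\|^2/\delta_k\leq7+2|u|$ by Lemma \ref{Le3} iii). Since
$\sum\eps_k<+\infty$, the gradient of $f$ is Lipschitz on bounded sets.

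In case (3), the derivatives of order $j\geq1$ of the $k$-th term are bounded
by $\|\phi^{(j)}\|_\infty\,\eps_k\delta_k^{1-j}$, which is at most
$\|\phi^{(j)}\|_\infty\,\delta_k$ for $k\geq j$. So $f$ is of class $C^\infty$.

On $Q$ we have
\begin{equation}\label{chi}
\chi_k=0\ \text{ if }\Phi(v)\leq\delta_k,\qquad
\chi_k=1\ \text{ if }\Phi(v)\geq4\delta_k .
\end{equation}
The $k$-th term is zero in the first situation and positive in the second. As
$\delta_k\to0$, it follows that $S=[-1,1]\times\{0\}$.

\smallskip\noindent\underline{Step 2: the motion of $v$.}
Let $(u(t),v(t))$ be the trajectory starting from $(0,v^0)$, and let
$w(t)=\Phi(v(t))$. The projection onto $Q$ acts coordinatewise, so $v$ solves
\eqref{vs} with the continuous function $\nu=\lambda\sum_k\eps_k\chi_k$.
Writing $p_i=\partial_i\Phi(v)$, we have
\begin{equation}\label{w}
0\leq-w'=\sum_i\min(p_iv_i,\ \nu p_i^2)\leq\nu .
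\end{equation}
Suppose that $w$ has a positive limit $w_\infty$. By \eqref{chi}, $\nu$ is then
bounded below by a positive constant. By convexity $\sum_ip_iv_i\geq w$, so at
each time $p_i\geq p_iv_i\geq w_\infty/d$ for some $i$. Then \eqref{w} bounds
$-w'$ below by a positive constant, which is absurd. Hence $w(t)\to0$ and
$v(t)\to0$.

Fix $k\geq1$. When $w\leq\delta_{k-1}$, we have $\chi_j=0$ for $j<k$, and thus
$-w'\leq2\eps_k\lambda$. Since $w(0)\geq\delta_{k-1}$, this gives
\[
w(s_k)\geq\delta_{k-1}-2\eps_k\Gamma(s_k)=\delta_{k-1}/2 .
\]
By Lemma \ref{Le3} ii),
$w(t_k)\geq\frac18e^{s_k-t_k}\delta_{k-1}=4e^k\delta_k$. So there are times
$t_k''>t_k'\geq t_k$ such that
\[
w(t_k')=4e^k\delta_k,\qquad w(t_k'')=4\delta_k .
\]
Using Lemma \ref{Le3} ii) again, we get $e^{t_k'-t_k''}\leq4e^{-k}$.

\smallskip\noindent\underline{Step 3: the motion of $u$.}
On $[t_k',t_k'']$ we have $4\delta_k\leq w\leq\delta_{k-1}$, so $\chi_k=1$ and
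$\chi_j=0$ for $j<k$. By \eqref{par} and the monotonicity of $\lambda$, on this
interval
\[
-(-1)^k\lambda\,\partial_uf
\geq\lambda\Big(\eps_k\delta_k-\sum_{j>k}\eps_j\delta_j\Big)
\geq\frac12\lambda(t_k)\,\eps_k\delta_k\geq2 .
\]
The projection of $u-\lambda\,\partial_uf$ onto $[-1,1]$ is therefore $(-1)^k$.
In other words $u'+u=(-1)^k$ on $[t_k',t_k'']$, and
\[
|u(t_k'')-(-1)^k|\leq2e^{t_k'-t_k''}\leq8e^{-k}.
\]
Since $u$ is continuous and $v(t)\to0$, the set of cluster points of the
trajectory is exactly $S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Co1}]
If $\alpha<1$, or if $\alpha=1$ and $\beta\leq0$, then $\lambda'\leq\lambda$
for large $t$. So $\lambda-\Gamma$ is bounded above and Theorem \ref{Th1}(1)
applies.

If $\alpha=1$ and $\beta>0$, then $\lambda$ is increasing and
$e^{-t}\Gamma(t)\to+\infty$, so (G) fails and Theorem \ref{Th3}(2) applies.

If $\alpha>1$, choose $t_0$ such that $\lambda$ is increasing on
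$[t_0,+\infty[$. The proofs of Lemma \ref{Le4} and Theorem \ref{Th3}(3) use the
monotonicity of $\lambda$ only for large times and through the bound
$\inf\lambda>0$. They therefore apply, with all $s_k\geq t_0$, and give the
planar counterexample.

Finally, a problem in a finite dimensional subspace of $\mathcal H$ becomes a
problem in $\mathcal H$, with the same trajectories, when $f$ is composed with
the orthogonal projection onto that subspace.
\end{proof}

\end{document}
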